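\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\pf}{\noindent{\bf Proof: }}

\begin{document}

\title{Temporal cubic variation for the nonlinear stochastic heat equation and identification of its fractional orders from one spatial point}
\author{Claude}
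\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic heat equation on $\RR^d$ with a Caputo derivative of order $\nu\in(0,1]$, a fractional Laplacian of order $\alpha\in(1,2]$, a constant initial value and a noise $\sigma(u)\dot W$. Here $W$ is white in time and has a spatial Riesz covariance of index $\beta<\alpha$, space-time white noise being the case $\beta=d=1$. The solution is observed at one spatial point during a time interval away from zero. The dimension is known, but the diffusivity and $\sigma$ are not. When $\sigma$ is constant, the three exponents can be identified only through the ratio $\nu\beta/\alpha$. We prove that if $\sigma$ is of class $C^1$ with bounded derivative and is not constant along the observed path, then this path determines $\nu$, $\alpha$ and $\beta$ separately. The proof combines a limit theorem for signed cubic variations with an inversion of the limit. It yields an estimator of the three exponents which is consistent on every compact parameter set.
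\end{abstract}

{\bf AMS Classification Numbers:} 60H15, 60G22, 62M15, 35R30.

\smallskip
{\bf Key Words and Phrases:} stochastic heat equation, fractional Laplacian, Caputo derivative, cubic variation, bispectrum, identifiability.

\section{Introduction}

This paper is about the equation
\begin{equation}\label{spde}
\partial_t^{\nu}u(t,x)=-\theta(-\Delta)^{\frac{\alpha}{2}}u(t,x)+I_t^{1-\nu}\big[\sigma(u(t,x))\dot W(t,x)\big],\qquad t\ge0,\ x\in\RR^d,
\end{equation}
with $\theta>0$ and a constant initial value $u_0$. Here $\partial_t^\nu$ is the Caputo derivative and $I_t^{1-\nu}$ is the Riemann--Liouville integral, so that $\nu=1$ gives the usual fractional stochastic heat equation. The Gaussian noise $W$ is white in time. In space it is either \emph{colored}, with covariance proportional to $|x-y|^{-\beta}$ for some $\beta<d$, or \emph{white}, which we encode by $\beta=d=1$. Throughout, $\sigma$ is of class $C^1$ with bounded derivative and $\vartheta=(\nu,\alpha,\beta)$ belongs to
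\[
\Theta_d=\{(\nu,\alpha,\beta):\ 0<\nu\le1,\ 1<\alpha\le2,\ 0<\beta\le d,\ \beta<\alpha\}.
\]
The condition $\beta<\alpha$ is automatic if $d=1$, and it is Dalang's condition if $\nu=1$. The three exponents describe three different mechanisms: memory, long jumps and correlated forcing. We ask whether one sensor can tell them apart. The data consist of one path $X_t=u(t,x)$, where $x$ is fixed and $t$ ranges over $\cT=[T_1,T_2]$, $0<T_1<T_2$. We know $d$, but not $\theta$, $\sigma$ or $u_0$.

Inference from such data is usually based on power variations; see Swanson \cite{Sw}, Posp\'i\v{s}il and Tribe \cite{PT}, Bibinger and Trabs \cite{BT} and Chong \cite{C1,C2} for the ordinary Laplacian, and \cite{MT,LSY} for the fractional one. Our starting point is the work of Olivera and Tudor \cite{OT}. For $\nu=1$ and white noise, they estimate $\alpha$ from the growth of the quadratic variation of the nonlinear solution. Li, Hu and Yan \cite{LHY} recently obtained the absolute power variations of all orders $p\ge2$ for $\nu<1$, again with white noise. They estimate $\nu/\alpha$, and they state that temporal high-frequency observations do not separate the two orders. The source of the difficulty is that these estimators measure the roughness
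\[
H=\frac12\Big(1-\frac{\nu\beta}{\alpha}\Big)
\]
of the path. In dimension one, for example, the triples $(1,2,1)$, $(\frac34,\frac32,1)$ and $(1,\frac32,\frac34)$ all give $H=\frac14$, although only the first describes normal diffusion. For additive noise no estimator can do better: triples with the same $H$ give equivalent laws for suitable values of $\theta$ (Proposition \ref{padd}).

We show that multiplicative noise removes this obstruction. \emph{On the event that $t\mapsto\sigma(X_t)$ is not constant on $\cT$, the observed path determines $(\nu,\alpha,\beta)$ within the whole set $\Theta_d$} (Theorem \ref{tid}). This event has probability one if, for instance, $\sigma$ has no zeros and is constant on no interval. In particular, for such $\sigma$ the two orders in the model of \cite{LHY} can be separated, and the parameter $\alpha$ of \cite{OT} can be recovered without assuming that the noise is white or that there is no memory. Theorem \ref{test} gives an estimator, based on discrete observations, which is consistent on any compact subset of $\Theta_d$.

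The missing information lies in the skewness of the increments. A product of three increments of step $h$ has size $h^{3H}$, but we prove that its average along the path has the smaller order $h^{4H}$. The limit is a deterministic trilinear form multiplied by $\int\sigma^3\sigma'(X_t)dt$ (Theorem \ref{tcub}), so that ratios of such averages are free of $\theta$ and $\sigma$. We then show that this form determines $\vartheta$, by letting one of its three arguments live on a much longer time scale than the other two.

Several of the underlying ideas come from elsewhere. The local comparison with the linear equation follows \cite{PT,OT,LHY}. Swanson \cite{Sw} showed that the signed cubic variation vanishes for the classical linear equation. Third-order spectra are a classical way of resolving ambiguities left by the covariance of a time series \cite{LR}, and the regime with one small frequency is known in cosmology as the squeezed limit \cite{AM}. That a nonlinearity can make an inverse problem solvable is familiar from deterministic equations \cite{KLU}.

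Section 2 presents the solution and treats additive noise. Section 3 contains the limit theorems and the spectral analysis of the cubic limit. Identification and estimation are the subject of Section 4. The kernel estimates and the longer computations are gathered in Section 5.

\section{Preliminaries}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $C$ for positive constants whose value is unimportant. We set
\[
\rho=\frac\beta\alpha\in(0,1),\qquad \gamma=\nu\rho=1-2H\in(0,1),\qquad q=\frac{2d}{2d-\beta},
\]
and we denote by $|\cdot|_q$ the norm of $L^q(\RR^d)$.

\subsection{The solution}

The field $u(t,x+\theta^{1/\alpha}y)$ solves (\ref{spde}) with $\theta=1$ and with $\sigma$ multiplied by $\theta^{-\rho/2}$. A constant factor in the covariance can also be moved into $\sigma$. Neither operation changes the observed path. We therefore take $\theta=1$ and $x=0$, and we normalize the spatial covariance $f$ and its spectral measure $\mu(d\xi)=\mu(\xi)d\xi=C|\xi|^{\beta-d}d\xi$ by
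\begin{gather}
\langle g,g'\rangle:=\iint g(y)g'(y')f(y-y')\,dy\,dy'=\int\widehat g(\xi)\,\widehat{g'}(-\xi)\,\mu(d\xi),\nonumber\\
\int F(|\xi|^\alpha)\,\mu(d\xi)=K_\rho\int_0^\infty F(a)\,a^{\rho-1}da,\qquad K_\rho=\frac{\sin\pi\rho}{\pi}.\label{polar}
\end{gather}
The Green kernel is defined by $\widehat G_t(\xi)=E_\nu(-t^\nu|\xi|^\alpha)$ for $t>0$, where $E_\nu$ is the Mittag-Leffler function, and by $G_t=0$ for $t\le0$. It satisfies (see Section 5.1)
\begin{equation}\label{ker}
G_t(y)=t^{-\frac{\nu d}{\alpha}}G_1(t^{-\frac\nu\alpha}y),\qquad |G_t|_q=Ct^{-\frac\gamma2},\qquad|\partial_tG_t|_q\le Ct^{-1-\frac\gamma2}.
\end{equation}
Equation (\ref{spde}) is understood in the mild sense,
\[
u(t,y)=u_0+\int_0^t\!\!\int G_{t-r}(y-z)\,\Sigma(r,z)\,W(dr,dz),\qquad\Sigma=\sigma(u),
\]
with the Dalang--Walsh integral \cite{Da,Wa} relative to the filtration $(\cF_t)$ of $W$. The Hardy--Littlewood--Sobolev inequality (Cauchy--Schwarz for white noise) gives $\langle|g|,|g'|\rangle\le C|g|_q|g'|_q$. With the inequalities of Minkowski and Burkholder, it follows that for deterministic $g,g'$, predictable fields $V,V'$ and $p\ge2$,
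\begin{equation}\label{bdg}
\begin{split}
\|\langle gV,g'V'\rangle\|_p&\le C\,\big|g\,\|V\|_{2p}\big|_q\,\big|g'\,\|V'\|_{2p}\big|_q,\\
\Big\|\iint gV\,dW\Big\|_p^2&\le C\int\big|g(r)\,\|V(r)\|_p\big|_q^2\,dr.
\end{split}
\end{equation}
Since $|G_t|_q^2$ is locally integrable, Picard iteration gives a unique solution whose moments are bounded on $[0,T]\times\RR^d$ for every $T$; see \cite{Da,MN,CHN}.

For an interval $J=[\tau,\tau']$, put $g_J(r,y)=G_{\tau'-r}(y)-G_{\tau-r}(y)$. By (\ref{ker}), for $K\ge1$,
\begin{equation}\label{gJ}
\int_\RR|g_J(r)|_q^2\,dr=C|J|^{2H},\qquad\int_{-\infty}^{\tau-K|J|}|g_J(r)|_q^2\,dr\le C|J|^{2H}K^{2H-2}.
\end{equation}
Consequently,
\begin{equation}\label{hold}
\|u(t,y)-u(s,y)\|_p\le C|t-s|^H,\qquad s,t\in[0,T],\ y\in\RR^d,
\end{equation}
and we work with the continuous version of $X_t=u(t,0)$. Let $Z$ be the solution for $\sigma=1$ and $u_0=0$.

\begin{prop}\label{plin}
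Let $T>0$ and $p\ge2$. The field $u$ is uniformly continuous from $[0,T]\times\RR^d$ to $L^p(\Omega)$. As $t-s\to0$, uniformly in $y$ and in $0\le s<t\le T$, we have in $L^p(\Omega)$
\begin{align}
u(t,y)-u(s,y)&=\Sigma(s,y)\,\big(Z(t,y)-Z(s,y)\big)+o\big((t-s)^H\big),\label{lin1}\\
\Sigma(t,y)-\Sigma(s,y)&=(\sigma\sigma')(u(s,y))\,\big(Z(t,y)-Z(s,y)\big)+o\big((t-s)^H\big).\label{lin2}
\end{align}
\end{prop}
\pf See Section 5.2. \qed

\subsection{Additive noise and the fractional Brownian motion}

We use a decomposition of the type introduced in \cite{LN}. Extend $W$ to negative times and put $B_t=\iint g_{[0,t]}\,dW$. This Gaussian process has stationary increments and variance $C_0^2t^{2H}$ for some $C_0=C_0(\vartheta)>0$, so $B/C_0$ is a fractional Brownian motion. Splitting the integral at time zero gives
\begin{equation}\label{deco}
B_t=Z(t,0)+Y_t,
\end{equation}
where $Y$ is independent of $Z$. By (\ref{ker}), $\E|Y_t'|^2\le Ct^{2H-2}$. Thus the paths of $Y$ belong to the Sobolev space $W^{1,2}(\cT)$.

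\begin{prop}\label{padd}
The laws of $Z(\cdot,0)$ and $B$ on $C(\cT)$ are equivalent. Hence, if $\sigma$ is a nonzero constant and $u_0$ is fixed, two triples with the same $H$ give equivalent laws for $X$, for a suitable choice of the two values of $\theta$.
\end{prop}
\pf Let $v\in W^{1,2}(\cT)$, and extend it to $[0,T_2]$ with $v(0)=0$. Choose an even $\varphi\in C_c^\infty(\RR^d)$ with $\int\varphi\,d\mu=1$ and put
\[
\widehat F(r,\xi)=\varphi(\xi)\big(v'(r)+|\xi|^\alpha I^\nu v'(r)\big).
\]
This function belongs to $L^2([0,T_2]\times\RR^d,dr\,\mu(d\xi))$. The Laplace transform of $t\mapsto\widehat G_t(\xi)$ is
\begin{equation}\label{lap}
z\mapsto\frac{z^{\nu-1}}{z^\nu+|\xi|^\alpha},
\end{equation}
and therefore $\int_0^t\langle G_{t-r},F(r)\rangle dr=v(t)$. So $v$ is in the Cameron--Martin space of $Z(\cdot,0)$ on $\cT$, and the first claim follows by conditioning on $Y$ in (\ref{deco}). For general $\theta$ we have $X=u_0+\sigma\theta^{-\rho/2}Z(\cdot,0)$ in law, and it remains to match the values of $C_0\theta^{-\rho/2}$. \qed

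\section{Quadratic and cubic variations of the solution}

Let $h=(T_2-T_1)/N$ and $t_i=T_1+ih$. We call $J=[j,j']$ an \emph{integer interval} if $0\le j<j'$ are integers, and we then write $\Delta_i^JX=X_{t_{i+j'}}-X_{t_{i+j}}$. All sums below are restricted to the indices $i\ge0$ for which the times involved belong to $\cT$.

\subsection{The quadratic variation}

The next statement is known for white noise \cite{OT,LHY}.

\begin{prop}\label{pqv}
For an integer interval $J$, let $V_N^J=\sum_i(\Delta_i^JX)^2$. Then
\[
h^{1-2H}V_N^J\to C_0^2|J|^{2H}\int_\cT\sigma^2(X_t)\,dt\quad\mbox{in probability}.
\]
\end{prop}
\pf By (\ref{lin1}) and (\ref{deco}), $(\Delta_i^JX)^2=\sigma^2(X_{t_i})(\Delta_i^JB)^2+o(h^{2H})$ in $L^1(\Omega)$, uniformly in $i$. By self-similarity and the ergodic theorem, the measures $h^{1-2H}\sum_i(\Delta_i^JB)^2\delta_{t_i}$ converge weakly, in probability, to $C_0^2|J|^{2H}dt$ on $\cT$. We integrate the continuous function $\sigma^2(X)$ against them. \qed

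\subsection{The cubic variation}

For a triple $\bJ=(J_1,J_2,J_3)$ of integer intervals and $t\in\cT$, define
\[
U_N^{\bJ}(t)=\sum_{i:\,t_i<t}\Delta_i^{J_1}X\,\Delta_i^{J_2}X\,\Delta_i^{J_3}X,\qquad A(t)=\int_{T_1}^t(\sigma^3\sigma')(X_s)\,ds.
\]
For any three bounded intervals, let
\begin{equation}\label{kappa}
\kappa_\vartheta(\bJ)=\sum_{(j,k,l)}\iint_{s<r}ds\,dr\iint\mu(d\xi)\mu(d\eta)\;\widehat g_{J_j}(s,\eta)\,\widehat G_{r-s}(\eta)\,\widehat g_{J_k}(r,\xi)\,\widehat g_{J_l}(r,\xi+\eta),
\end{equation}
where $s,r\in\RR$ and the sum is over the six permutations of $(1,2,3)$.

\begin{lemma}\label{lkappa}
The integral of the absolute value of the integrand in (\ref{kappa}) is at most $C|J_j|^{2H}|J_k|^H|J_l|^H$. The real form $\kappa_\vartheta$ is additive in each interval, continuous in the endpoints, invariant under simultaneous translations and homogeneous of degree $4H$. For fixed $\bJ$, it is continuous in $\vartheta\in\Theta_d$.
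\end{lemma}
\pf See Section 5.2. \qed

\begin{theorem}\label{tcub}
Let $\vartheta\in\Theta_d$ and let $\sigma$ be of class $C^1$ with bounded derivative. For every triple $\bJ$ of integer intervals,
\[
\sup_{t\in\cT}\big\|h^{1-4H}U_N^{\bJ}(t)-\kappa_\vartheta(\bJ)A(t)\big\|_2\to0\qquad\mbox{as }N\to\infty.
\]
\end{theorem}
\pf Let $J_1,J_2,J_3\subset[0,\ell]$. For a given $i$, which we often omit from the notation, put
\[
g_j=g_{t_i+hJ_j},\qquad M_j(r)=\int_0^r\!\!\int g_j\,\Sigma\,dW,\qquad\Phi(r,s)=\langle g_2(r)\Sigma(s),g_3(r)\Sigma(s)\rangle.
\]
The martingale $M_j$ is constant after time $t_i+\ell h$, its final value is $\Delta_i^{J_j}X$, and $\|M_j(r)\|_p\le Ch^H$. The bracket of $M_2$ and $M_3$ has density $\Phi(r,r)$. By It\^o's formula, the product of the three increments is the sum of
\begin{equation}\label{ito}
\int_0^\infty M_2M_3\,dM_1+\int_0^\infty M_1(r)\Phi(r,r)\,dr
\end{equation}
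and of the two expressions obtained by cyclic permutation. All estimates below are uniform in $i$ and $t$.

\emph{Step 1: a dyadic decomposition of the past.} Put $s_{-1}=t_i+\ell h$, and $s_k=(t_i-2^kh)^+$, $L_k=[s_k,s_{k-1}]$ for $k\ge0$. By (\ref{gJ}),
\begin{equation}\label{layer}
\Big(\int_{L_k}|g_1(r)|_q^2\,dr\Big)^{1/2}\le Ch^H2^{-k(1-H)}.
\end{equation}
Let $M_{1,k}(r)=\int_{L_k\cap[0,r]}dM_1$. Then (\ref{ito}) equals $\sum_{k\ge0}(\zeta_{i,k}+\Xi_{i,k})$, where
\begin{align*}
\zeta_{i,k}&=\int_{L_k}M_2M_3\,dM_1+\int_{s_k}^\infty M_{1,k}(r)\,\Phi(r,s_k)\,dr,\\
\Xi_{i,k}&=\int_{s_k}^\infty M_{1,k}(r)\,\big(\Phi(r,r)-\Phi(r,s_k)\big)\,dr.
\end{align*}
Only the time variable of $\Sigma$ has been frozen. This matters when $\nu<1$, because the spatial increments of $u$ on the scale $h^{\nu/\alpha}$ need not be $O(h^H)$. From (\ref{bdg})--(\ref{hold}) and (\ref{layer}),
\begin{equation}\label{two}
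\|\zeta_{i,k}\|_2\le Ch^{3H}2^{-k(1-H)},\qquad\|\Xi_{i,k}\|_2\le Ch^{4H}2^{-k(1-2H)}.
\end{equation}

\emph{Step 2: the terms of size $h^{3H}$.} The variable $\zeta_{i,k}$ is $\cF_{t_i+\ell h}$-measurable. Since $\Phi(r,s_k)$ is $\cF_{s_k}$-measurable, $\E[\zeta_{i,k}|\cF_{s_k}]=0$. So $\zeta_{i,k}$ and $\zeta_{i',k}$ are orthogonal when $|i-i'|\ge2^k+\ell$. As $H<\frac12$, we obtain
\begin{equation}\label{orth}
\sum_k\Big\|h\sum_i\zeta_{i,k}\Big\|_2\le C\sum_k(2^kh)^{\frac12}h^{3H}2^{-k(1-H)}\le Ch^{3H+\frac12}=o(h^{4H}).
\end{equation}
The second bound in (\ref{two}) is summable in $k$. It therefore remains to find the limit of $h^{1-4H}\sum_i\Xi_{i,k}$ for a fixed $k$. We take $h$ so small that $s_k>0$.

\emph{Step 3: linearization.} Put $M^0(r)=\int_{L_k\cap[0,r]}\int g_1\,dW$, $\widetilde Z(r,y)=Z(r,y)-Z(s_k,y)$ and
\[
\Xi^0_{i,k}=\int_{s_k}^\infty M^0(r)\Big(\langle g_2(r)\widetilde Z(r),g_3(r)\rangle+\langle g_2(r),g_3(r)\widetilde Z(r)\rangle\Big)dr.
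\]
We claim that
\begin{equation}\label{claim}
\big\|\Xi_{i,k}-(\sigma^3\sigma')(X_{s_k})\,\Xi^0_{i,k}\big\|_2=o(h^{4H}).
\end{equation}
By scaling, the part of $g_j$ outside the ball $|y|\le Kh^{\nu/\alpha}$ has norm at most $\eps_Kh^H$ in $L^2(dr;L^q)$, where $\eps_K\to0$ as $K\to\infty$. By (\ref{bdg}) and (\ref{hold}), removing these parts changes both terms of (\ref{claim}) by $O(\eps_Kh^{4H})$. For $y$ in the ball and $s_k\le r\le t_i+\ell h$, Proposition \ref{plin} gives, in every $L^p(\Omega)$,
\[
\Sigma(r,y)=\sigma(X_{s_k})+o(1),\qquad\Sigma(r,y)-\Sigma(s_k,y)=(\sigma\sigma')(X_{s_k})\widetilde Z(r,y)+o(h^H).
\]
For the truncated kernels this yields $M_{1,k}(r)=\sigma(X_{s_k})M^0(r)+o(h^H)$. For $y,y'$ in the ball it also yields
\[
\Sigma(r,y)\Sigma(r,y')-\Sigma(s_k,y)\Sigma(s_k,y')=(\sigma^2\sigma')(X_{s_k})\big(\widetilde Z(r,y)+\widetilde Z(r,y')\big)+o(h^H).
\]
We obtain (\ref{claim}) by letting first $h\to0$ and then $K\to\infty$.

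\emph{Step 4: the limit.} The variable $\widetilde Z(r,y)$ is the sum of $\int_{s_k}^r\int G_{r-s}(y-z)W(ds,dz)$ and of an $\cF_{s_k}$-measurable variable. Hence
\[
\E\big[M^0(r)\widetilde Z(r,y)\,\big|\,\cF_{s_k}\big]=\int_{L_k\cap[0,r]}ds\int\widehat g_1(s,\eta)\,\widehat G_{r-s}(\eta)\,e^{\ii\eta\cdot y}\mu(d\eta).
\]
Multiplication by $e^{\ii\eta\cdot y}$ shifts the Fourier transform of $g_2$ or $g_3$. By scaling, it follows that $\E[\Xi^0_{i,k}|\cF_{s_k}]=h^{4H}\kappa^{(k)}$. Here $\kappa^{(k)}$ is the sum of the two terms of (\ref{kappa}) with $j=1$, with $s$ restricted to $[-1,\ell]$ if $k=0$ and to $[-2^k,-2^{k-1}]$ if $k\ge1$. The orthogonality argument of (\ref{orth}) gives
\[
\Big\|h\sum_i(\sigma^3\sigma')(X_{s_k})\big(\Xi^0_{i,k}-h^{4H}\kappa^{(k)}\big)\Big\|_2=O(h^{4H+\frac12}).
\]
The Riemann sums $h\sum_{t_i<t}(\sigma^3\sigma')(X_{t_i-2^kh})$ converge to $A(t)$ in $L^2(\Omega)$. Thus $h^{1-4H}\sum_i\Xi_{i,k}\to\kappa^{(k)}A(t)$. Summation over $k$ and over the three cyclic permutations completes the proof. \qed

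\subsection{The bispectrum of the limit}

From now on we use the abbreviations
\[
a=|\xi|^\alpha,\qquad b=|\eta|^\alpha,\qquad c=|\xi+\eta|^\alpha,\qquad R(\omega,\xi)=\frac{(\ii\omega)^\nu}{(\ii\omega)^\nu+a}.
\]
Note that $|R(\omega,\xi)|\le\min(1,|\omega|^\nu/a)$, so that $R(\omega,\cdot)\in L^1(\mu)$. For nonzero real numbers with $\omega_1+\omega_2+\omega_3=0$, we define the continuous function
\begin{equation}\label{bis}
\cB_\vartheta(\omega_1,\omega_2,\omega_3)=\sum_{(j,k,l)}\frac{\ii}{\omega_j}\iint|R(\omega_j,\eta)|^2R(\omega_k,\xi)R(\omega_l,\xi+\eta)\,\mu(d\xi)\mu(d\eta).
\end{equation}

\begin{lemma}\label{lbis}
Suppose that $\vartheta,\vartheta'$ have the same $H$ and that $\kappa_{\vartheta'}=\lambda\kappa_\vartheta$ on triples of integer intervals, for some $\lambda\in\RR$. Then this relation holds for all bounded intervals, and $\cB_{\vartheta'}=\lambda\cB_\vartheta$.
\end{lemma}
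\pf The first assertion follows from translation invariance, homogeneity and continuity. Next, let $v_1,v_2,v_3\in C_c^\infty(\RR\setminus\{0\})$ and $\varphi_j(\tau)=\int\ii\omega\,v_j(\omega)e^{-\ii\omega\tau}d\omega$. These are Schwartz functions with integral zero. We integrate $\kappa_\vartheta([0,\tau_1],[0,\tau_2],[0,\tau_3])$, with oriented intervals, against $\prod_j\varphi_j(\tau_j)$. By Lemma \ref{lkappa} and Fubini's theorem, this replaces $\widehat g_{J_j}(r,\xi)$ in (\ref{kappa}) by
\[
\widehat g_j(r,\xi)=\int\varphi_j(\tau)\widehat G_{\tau-r}(\xi)\,d\tau=\int v_j(\omega)R(\omega,\xi)e^{-\ii\omega r}d\omega,
\]
where we used the boundary values of (\ref{lap}). In the same way,
\[
\int_{-\infty}^r\widehat g_j(s,\eta)\widehat G_{r-s}(\eta)\,ds=\int v_j(\omega)\frac{\ii}{\omega}|R(\omega,\eta)|^2e^{-\ii\omega r}d\omega.
\]
Integration in $r$ now gives $2\pi\iint v_1(\omega_1)v_2(\omega_2)v_3(\omega_3)\,\cB_\vartheta\,d\omega_1d\omega_2$, with $\omega_3=-\omega_1-\omega_2$. These integrals determine $\cB_\vartheta$. \qed

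We shall expand $\cB(\eps):=\cB_\vartheta(\eps,1-\frac\eps2,-1-\frac\eps2)$ as $\eps\downarrow0$. Put
\[
\phi=\frac{\pi\nu}2,\qquad\psi=\frac{\pi\gamma}2,\qquad R(\xi)=R(1,\xi),\qquad\Pi(a)=|R(\xi)|^2=\frac1{1+2a\cos\phi+a^2}.
\]
We have $\re R>0$ and $\im R(\xi)=a\,\Pi(a)\sin\phi$. From $K_\rho\int_0^\infty a^{\rho-1}(z+a)^{-1}da=z^{\rho-1}$ we get $\int R(\eps,\cdot)\,d\mu=e^{\ii\psi}\eps^\gamma$ and
\[
S:=\int|R|^2d\mu=\frac{\sin((1-\rho)\phi)}{\sin\phi},\qquad S_1:=2\int|R|^2\im R\,d\mu=\frac{\partial S}{\partial\phi},
\]
the derivative being taken with $\rho$ fixed. Finally, define the real functions
\begin{equation}\label{defD}
D(\eta)=2S-2\re\int\overline{R(\xi)}R(\xi+\eta)\,\mu(d\xi),\qquad\cD(\eps)=\int|R(\eps,\eta)|^2D(\eta)\,\mu(d\eta).
\end{equation}

\begin{prop}\label{pexp}
Let $m=2$ for white noise and $m=1$ for colored noise, and let $0<\delta<\min(1-\rho,1/\alpha)$. As $\eps\downarrow0$, we have $\cD(\eps)=o(\eps^\gamma)$ and
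\begin{equation}\label{exp}
\cB(\eps)=\frac{\ii}{\eps}\big(2S^2\eps^\gamma-\cD(\eps)\big)+S_1\big(me^{\ii\psi}-\nu S\big)\eps^\gamma+\mathcal E(\eps)+O(\eps^{\gamma+\nu\delta}),
\end{equation}
where
\begin{enumerate}
\item[(a)] $\mathcal E=0$ for white noise;
\item[(b)] $\mathcal E(\eps)\sim z_0\,\eps^{\nu/\alpha}$ with $\re z_0>0$, for colored noise and $d=1$;
\item[(c)] $\mathcal E(\eps)=O(\eps^{\gamma+\nu\delta})$ for $d\ge2$, provided that also $\delta<\rho$.
\end{enumerate}
\end{prop}
\pf Let $\omega_2=1-\frac\eps2$ and $\omega_3=-1-\frac\eps2$. Write $\cB=\cB_1+\cB_2+\cB_3$, according to whether the frequency $\eps$ is attached in (\ref{bis}) to $\eta$, to $\xi$ or to $\xi+\eta$. With sums over $(k,l)\in\{(2,3),(3,2)\}$,
\begin{align*}
\cB_1&=\frac\ii\eps\int|R(\eps,\eta)|^2P_\eps(\eta)\,\mu(d\eta),&P_\eps(\eta)&=\sum\int R(\omega_k,\xi)R(\omega_l,\xi+\eta)\,\mu(d\xi),\\
\cB_2&=\int R(\eps,\xi)Q_\eps(\xi)\,\mu(d\xi),&Q_\eps(\xi)&=\sum\frac{\ii}{\omega_k}\int|R(\omega_k,\eta)|^2R(\omega_l,\xi+\eta)\,\mu(d\eta).
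\end{align*}
For $\omega$ near $\pm1$, the function $R(\omega,\cdot)$ and its $\omega$-derivatives are $O((1+a)^{-1})$. They are also Lipschitz, because $\alpha>1$. Therefore $P_\eps$ and $Q_\eps$ are smooth in $\eps$, and they and their $\eps$-derivatives are bounded Lipschitz functions on $\RR^d$. We have $P_0=2S-D$ and $Q_0(0)=S_1$. Since $\partial_\omega R(1,\cdot)=\nu R(1-R)$,
\[
R(\omega_2,\cdot)R(\omega_3,\cdot)=|R|^2\big(1+\ii\eps\nu\im R+O(\eps^2)\big),
\]
so the derivative of $P_\eps(0)$ at $\eps=0$ is $\ii\nu S_1$. As $\alpha\delta<1$, it follows that
\[
P_\eps(\eta)=2S-D(\eta)+\ii\eps\nu S_1+O(\eps b^\delta+\eps^2),\quad D(\eta)=O(b^\delta),\quad Q_\eps(\xi)=S_1+O(a^\delta+\eps).
\]
By scaling, $\int|R(\eps,\cdot)|^2d\mu=S\eps^\gamma$, $\int|R(\eps,\cdot)|\,d\mu=C\eps^\gamma$ and $\int|R(\eps,\xi)|a^\delta\mu(d\xi)=C\eps^{\gamma+\nu\delta}$. The last integral is finite because $\delta<1-\rho$. This gives $\cD(\eps)=o(\eps^\gamma)$ and
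\[
\cB_1=\frac\ii\eps\big(2S^2\eps^\gamma-\cD(\eps)\big)-\nu SS_1\eps^\gamma+O(\eps^{\gamma+\nu\delta}),\qquad\cB_2=S_1e^{\ii\psi}\eps^\gamma+O(\eps^{\gamma+\nu\delta}).
\]
For white noise, the substitution $\xi\mapsto-\xi-\eta$ shows that $\cB_3=\cB_2$, which proves (a). For colored noise we take $\mathcal E=\cB_3$.

Let $d=1$. Since the density $\mu(\cdot)$ and $|R(\eps,\cdot)|$ are symmetric and decreasing, the integral $\int|R(\eps,\xi+\eta)|\mu(d\xi)$ is largest at $\eta=0$. Hence
\[
\cB_3=\int R(\eps,\zeta)V(\zeta)\,d\zeta+O(\eps^{1+\gamma}),\qquad V=2\,(\mu|R|^2)*(\mu\im R).
\]
The first factor of this convolution is integrable and the second is bounded. Both are even and positive almost everywhere. Thus $V$ is bounded and continuous, with $V(0)>0$. As $R\in L^1(\RR)$, we get (b) with $z_0=V(0)\int R(\zeta)d\zeta$.

Let $d\ge2$. We use $|R(\eps,\xi+\eta)|\le(\eps^\nu/c)^{\rho+\delta}$. Since $\beta<\alpha(\rho+\delta)<d$, we have $\int c^{-\rho-\delta}\mu(d\xi)=Cb^{-\delta}$. So
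\[
|\cB_3|\le C\eps^{\gamma+\nu\delta}\int b^{-\delta}(1+b)^{-2}\mu(d\eta),
\]
and the integral is finite for $\delta<\rho$. \qed

In particular $\cB_\vartheta\not\equiv0$. By Lemma \ref{lbis} with $\lambda=0$, the form $\kappa_\vartheta$ does not vanish on all triples of integer intervals.

\section{Application to parameter estimation}

We first prove that the limits of Section 3 characterize $\vartheta$, and then we construct the estimator.

\subsection{Identification of the three exponents}

In all three cases of Proposition \ref{pexp} we have $\mathcal E(\eps)=o(\eps^\gamma)$. Therefore $2\re\cB(\eps)/(\eps\im\cB(\eps))$ converges to $S_1(m\cos\psi-\nu S)/S^2$, that is, to
\begin{equation}\label{chi}
\chi_m(\nu)=\frac{(\phi-\psi)\cot(\phi-\psi)-\phi\cot\phi}{\phi}\left(\frac{m\cos\psi\,\sin\phi}{\sin(\phi-\psi)}-\nu\right).
\end{equation}
We need three lemmas, which are proved in Sections 5.3--5.5. The first recovers $\nu$. The other two recover $\alpha$ when $d\ge2$.

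\begin{lemma}\label{lchi}
For fixed $\gamma\in(0,1)$, the functions $\chi_1$ and $\chi_2$ are strictly decreasing on $(\gamma,1]$, and $\chi_1<\chi_2$.
\end{lemma}

\begin{lemma}\label{lD}
Fix $d\ge2$, $\nu<1$ and $\rho$. Write $\cD_\alpha$ for the function $\cD$ of (\ref{defD}) associated with $(\nu,\alpha,\rho\alpha)$. Then $\cD_\alpha(\eps)\ge C^{-1}\eps^{\gamma+\nu+\nu\min(\rho,1-\rho)}$ for small $\eps$, and
\[
\limsup_{\eps\downarrow0}\frac{\cD_\alpha(\eps)}{\cD_{\alpha'}(\eps)}<1\qquad\mbox{if }1<\alpha<\alpha'\le2.
\]
\end{lemma}

\begin{lemma}\label{lone}
Let $\nu=1$. There is a smooth function $k$ on $(0,\infty)^2$ such that, for disjoint intervals $J_1<J_2<J_3$,
\begin{equation}\label{dens}
\kappa_\vartheta(\bJ)=\int_{J_1\times J_2\times J_3}k(\tau_2-\tau_1,\tau_3-\tau_2)\,d\tau.
\end{equation}
Moreover, $2\,\partial_yk(x,1)=k_\rho(x)+(C_\vartheta+o(1))\,x^{-\rho-2/\alpha}$ as $x\to\infty$, where $C_\vartheta>0$ and the function $k_\rho$ depends only on $\rho$.
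\end{lemma}

\begin{prop}\label{pinj}
Let $\vartheta,\vartheta'\in\Theta_d$ have the same $H$. If $\kappa_{\vartheta'}=\lambda\kappa_\vartheta$ on triples of integer intervals for some $\lambda\in\RR$, then $\vartheta=\vartheta'$.
\end{prop}
\pf We have $\gamma=\gamma'$ and $\lambda\ne0$. By Lemma \ref{lbis}, $\cB_{\vartheta'}=\lambda\cB_\vartheta$. Since $\lambda$ is real, it follows that $\chi_m(\nu)=\chi_{m'}(\nu')$.

Suppose first that the noise is white for $\vartheta$ and colored for $\vartheta'$, so that $d=1$. Lemma \ref{lchi} gives $\chi_2(\nu)=\chi_1(\nu')<\chi_2(\nu')$, and hence $\nu'<\nu$. By Proposition \ref{pexp}(a), $\re\cB_\vartheta(\eps)$ is a multiple of $\eps^\gamma$ plus $O(\eps^r)$, for every $r<\nu$. For $\vartheta'$ we may choose $\delta>1/\alpha'-\rho'$. Part (b) then shows that
\begin{equation}\label{d1}
\re\cB_{\vartheta'}(\eps)=\mbox{const}\cdot\eps^\gamma+(\re z_0+o(1))\,\eps^{\nu'/\alpha'}.
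\end{equation}
These two expansions are incompatible, because $\gamma<\nu'/\alpha'<\nu$.

By symmetry, we conclude that $m=m'$. Lemma \ref{lchi} now gives $\nu=\nu'$, and so $\rho=\rho'$. The constants $S$ and $S_1$ are then the same for both triples, and the leading term of (\ref{exp}) forces $\lambda=1$. It remains to show that $\alpha=\alpha'$. There are four cases.
\begin{itemize}
\item If the noise is white, then $\alpha=1/\rho=\alpha'$.
\item If the noise is colored and $d=1$, then (\ref{d1}) applies to both triples and gives $\nu/\alpha=\nu/\alpha'$.
\item If $d\ge2$ and $\nu<1$, the imaginary part of (\ref{exp}) gives $\cD_\alpha(\eps)-\cD_{\alpha'}(\eps)=O(\eps^{\gamma+1+\nu\delta})$ for all $0<\delta<\min(\rho,1-\rho)$. Since $\nu<1$, we can choose $\delta$ with $1+\nu\delta>\nu+\nu\min(\rho,1-\rho)$. The lower bound of Lemma \ref{lD} then shows that $\cD_\alpha/\cD_{\alpha'}\to1$, and its second assertion gives $\alpha=\alpha'$.
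\item If $d\ge2$ and $\nu=1$, the two triples have the same function $k$ in (\ref{dens}), and Lemma \ref{lone} gives $\alpha=\alpha'$. \qed
\end{itemize}

Let
\[
\Omega_*=\{t\mapsto\sigma(X_t)\mbox{ is not constant on }\cT\}.
\]
On this event $\int_\cT\sigma^2(X_t)dt>0$. Also, $\sigma^4$ is not constant on the interval $X(\cT)$, so $\sigma^3\sigma'$ is nonzero at some point of it. By continuity, $A\not\equiv0$ on $\Omega_*$. If $\sigma$ is constant on no interval, $\Omega_*$ is just the event that $X$ is not constant. If in addition $\sigma$ has no zeros, then $P(\Omega_*)=1$ by Proposition \ref{pqv}.

The following is our main result.

\begin{theorem}\label{tid}
Fix $d\ge1$ and $0<T_1<T_2$. Let $X$ and $X'$ be the one-point observations of two equations (\ref{spde}) on $\RR^d$, with exponents $\vartheta,\vartheta'\in\Theta_d$, any $\theta,\theta'>0$, any constant initial values, and any coefficients $\sigma,\sigma_1$ of class $C^1$ with bounded derivatives. Let $\Omega_*$ and $\Omega_*'$ be the corresponding events. If $\vartheta\ne\vartheta'$, then the measures
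\[
P(\{X\in\cdot\}\cap\Omega_*)\quad\mbox{and}\quad P(\{X'\in\cdot\}\cap\Omega_*')
\]
on $C([T_1,T_2])$ are mutually singular.
\end{theorem}
\pf There are countably many triples of integer intervals. We can thus choose a subsequence along which, for both equations, the limits of Proposition \ref{pqv} and Theorem \ref{tcub} all hold almost surely, the latter in $L^2(\cT)$. For each equation, consider the Borel set of paths for which these limits hold and along which its noise coefficient is not constant. This set carries the corresponding measure.

Suppose that a path belongs to both sets. Its quadratic variation has exact order $h^{2H-1}$ and also $h^{2H'-1}$, so $H=H'$. Its cubic variations then give $\kappa_\vartheta(\bJ)A=\kappa_{\vartheta'}(\bJ)A_1$ for all $\bJ$, where $A_1$ is defined like $A$ with $\sigma_1$. Evaluating at a time where $A_1$ is nonzero and applying Proposition \ref{pinj}, we find $\vartheta=\vartheta'$. So the two sets are disjoint. \qed

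\subsection{A consistent estimator}

Let $\Theta\subset\Theta_d$ be compact. Enumerate the triples of integer intervals as $\bJ_1,\bJ_2,\dots$, and write $U_N^k$ and $\kappa^k_\vartheta$ for the quantities associated with $\bJ_k$. By continuity and compactness, there is $k_0$ such that $\sum_{k\le k_0}|\kappa_\vartheta^k|>0$ on $\Theta$. With $\|\cdot\|$ the norm of $L^2(\cT)$, define
\[
\mathcal C_N(\vartheta)=\left|\frac12\log_2\frac{V_N^{[0,2]}}{V_N^{[0,1]}}-H(\vartheta)\right|+\sum_{k,l\le N}2^{-k-l}\min\left(1,\frac{\|\kappa_\vartheta^kU_N^l-\kappa_\vartheta^lU_N^k\|}{\sum_{j\le k_0}\|U_N^j\|}\right).
\]
Let $\widehat\vartheta_N$ be a measurable minimizer of $\mathcal C_N$ on $\Theta$, or any fixed point of $\Theta$ when $\mathcal C_N$ is undefined. It is computed from $X_{t_0},\dots,X_{t_N}$, and it does not involve $\theta$, $\sigma$ or $u_0$.

\begin{theorem}\label{test}
Let $\sigma$ be of class $C^1$ with bounded derivative, and let the true exponents $\vartheta_0$ belong to the compact set $\Theta\subset\Theta_d$. For every $\eps>0$,
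\[
P\big(\{|\widehat\vartheta_N-\vartheta_0|>\eps\}\cap\Omega_*\big)\to0\qquad\mbox{as }N\to\infty.
\]
\end{theorem}
\pf The factors $h^{1-4H}$ cancel in the ratios, and $\|A\|>0$ on $\Omega_*$. By Proposition \ref{pqv} and Theorem \ref{tcub}, on this event $\mathcal C_N$ converges in probability, uniformly on $\Theta$, to
\[
\mathcal C(\vartheta)=|H(\vartheta_0)-H(\vartheta)|+\sum_{k,l\ge1}2^{-k-l}\min\left(1,\frac{|\kappa^k_\vartheta\kappa^l_{\vartheta_0}-\kappa^l_\vartheta\kappa^k_{\vartheta_0}|}{\sum_{j\le k_0}|\kappa^j_{\vartheta_0}|}\right).
\]
This function is deterministic and continuous. By Proposition \ref{pinj}, its only zero is $\vartheta_0$. It is thus bounded away from zero on $\Theta\cap\{|\vartheta-\vartheta_0|\ge\eps\}$, and the claim follows. \qed

\begin{remark}
\begin{enumerate}
\item For white noise, which is the setting of \cite{OT,LHY}, the inversion is explicit. The quadratic variation gives $\gamma=\nu/\alpha$, and $\nu$ is the unique solution of $\chi_2(\nu)=\lim_{\eps\downarrow0}2\re\cB(\eps)/(\eps\im\cB(\eps))$.
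\item We prove consistency only. The bound (\ref{orth}) suggests that the cubic statistics fluctuate at relative order $N^{H-1/2}$, but we do not determine the optimal rate for estimating $\vartheta$.
\end{enumerate}
\end{remark}

\section{Appendix}

Below, $\be_1$ is a fixed unit vector, and $\E_\be$ denotes the average over a point $\be$ uniformly distributed on the unit sphere of $\RR^d$.

\subsection{Properties of the Green kernel}

We use two known facts (see \cite{Si} and its references). There is a positive random variable $\Lambda$ with $E_\nu(-z)=\E e^{-z\Lambda}$ for $z\ge0$, and $E_\nu(-z)\le(1+z/\Gamma(1+\nu))^{-1}\le(1+z)^{-1}$. Since $ze^{-z}\le e^{-z/2}$, these give
\begin{equation}\label{ml}
0\le\widehat G_t(\xi)\le\frac1{1+t^\nu a},\qquad|t\,\partial_t\widehat G_t(\xi)|\le\frac2{1+t^\nu a}.
\end{equation}
They also give $\E\Lambda^{-r}=\Gamma(r)^{-1}\int_0^\infty z^{r-1}E_\nu(-z)dz<\infty$ for $0<r<1$.

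Let $p_s$ be the isotropic stable density with Fourier transform $e^{-s|\xi|^\alpha}$. Then $G_t=\E p_{t^\nu\Lambda}$ and $|p_s|_q=Cs^{-\rho/2}$. So $G_1\in L^q$, and the first two relations of (\ref{ker}) follow by scaling. The density $p_s$, and hence $G_t$, is a mixture of centered isotropic Gaussian densities. Each such density $n$ satisfies $|(d+y\cdot\nabla)n(y)|\le C_d\,n(y/2)$. Therefore, for $y\ne0$,
\[
|t\,\partial_tG_t(y)|=\frac\nu\alpha\,|(d+y\cdot\nabla)G_t(y)|\le CG_t(y/2),
\]
which gives the third relation.

\subsection{Proofs of Proposition \ref{plin} and Lemma \ref{lkappa}}

\noindent{\bf Proof of Proposition \ref{plin}: } By (\ref{bdg}),
\[
\|u(t,y+z)-u(t,y)\|_p^2\le C\int_0^T|G_r(\cdot+z)-G_r|_q^2\,dr,
\]
which tends to zero with $z$. Together with (\ref{hold}), this gives a bounded increasing modulus of continuity $\varpi$ for $u$ in $L^p(\Omega)$.

By spatial stationarity we may take $y=0$. Let $J=[s,t]$, $K\ge1$ and $s'=(s-K|J|)^+$. Split the stochastic integrals in
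\[
u(t,0)-u(s,0)-\Sigma(s',0)\big(Z(t,0)-Z(s,0)\big)
\]
at time $s'$. By (\ref{gJ}), the part before $s'$ has norm at most $C|J|^HK^{H-1}$. The squared norm of the remaining part is at most
\[
C\int\big|g_J(r,\cdot)\,\varpi\big((K+1)|J|+|\cdot|\big)\big|_q^2\,dr.
\]
For fixed $K$ this is $o(|J|^{2H})$, by scaling and dominated convergence. Replacing $\Sigma(s',0)$ by $\Sigma(s,0)$ costs at most $CK^H|J|^{2H}$. We let $|J|\to0$ and then $K\to\infty$ to get (\ref{lin1}).

Finally, the increment of $\Sigma$ equals that of $u$ multiplied by the mean of $\sigma'$ between $u(s,0)$ and $u(t,0)$. This mean differs from $\sigma'(u(s,0))$ by a bounded quantity which tends to zero in probability, uniformly in $s$. This gives (\ref{lin2}). \qed

\noindent{\bf Proof of Lemma \ref{lkappa}: } Multiplication by $e^{\ii\eta\cdot y}$ preserves $|\cdot|_q$, so $\int|\widehat g(\xi+\eta)|^2\mu(d\xi)\le C|g|_q^2$ for all $\eta$. By Cauchy--Schwarz, the absolute integral is at most
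\[
C\int|g_{J_k}(r)|_q\,|g_{J_l}(r)|_q\left(\int_{-\infty}^r|g_{J_j}(s)|_q\,(r-s)^{-\frac\gamma2}ds\right)dr.
\]
By (\ref{ker}), the function $s\mapsto|g_{J_j}(s)|_q$ belongs to $L^1\cap L^2$. The inner integral is thus bounded in $r$, and by scaling it is at most $C|J_j|^{2H}$. The stated bound follows from (\ref{gJ}). Additivity, translation invariance and homogeneity can be read from (\ref{kappa}). Additivity and the bound give continuity in the endpoints.

For continuity in $\vartheta$, we use the variables $(a,b,\be)$. The measure becomes $K_\rho^2(ab)^{\rho-1}da\,db\,d\be$, we have $c=|a^{1/\alpha}\be_1+b^{1/\alpha}\be|^\alpha$, and the integrand is continuous in $\vartheta$. We bound the factor which depends on $c$ by $1$, and the other factors by (\ref{ml}). For $J=[\tau,\tau']$ and $r\le\tau-1$ this gives
\[
|\widehat g_J(r,\xi)|\le C(\tau-r)^{-1}\big(1+(\tau-r)^\nu a\big)^{-1},
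\]
while for $r>\tau-1$ we bound the two kernels separately. If $\nu\in[\nu_1,\nu_2]\subset(0,1]$ and $\rho\in[\rho_1,\rho_2]\subset(0,1)$, each of these bounds, and each power of $a$ or $b$, is at most the sum of its values at the endpoints. After integration in $a$, and in $b$ with Cauchy--Schwarz, this majorant produces powers of the time differences with exponents $-\nu_i\rho_j$ and $-\nu_i\rho_j/2$ respectively. As $0<\nu_i\rho_j<1$, the $s$-integral is again bounded and the $r$-integral is finite. Dominated convergence applies. \qed

\subsection{Proof of Lemma \ref{lchi}}

We fix $\psi$ and use $\phi\in(\psi,\frac\pi2]$ as the variable. Put
\[
y=\phi-\psi,\qquad n=y\cot y-\phi\cot\phi,\qquad w=\frac{\cos\psi\sin\phi}{\sin y}.
\]
Then $1\le w\le\phi/y$, and (\ref{chi}) reads
\[
\chi_2=2n\Big(\frac w\phi-\frac1\pi\Big),\qquad\chi_1=\frac{\chi_2}2-\frac n\pi.
\]
It suffices to show that $n$ is positive and increasing and that $\chi_2$ is strictly decreasing.

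Let $F(t)=-\sqrt t\cot\sqrt t$. Its derivative $F'(t)=2\sum_{k\ge1}k^2\pi^2(k^2\pi^2-t)^{-2}$ is positive, increasing and log-convex on $[0,\pi^2/4]$. Hence $F''/F'$ is at most its value at $\pi^2/4$. This value is $2/\pi^2$, as one sees by differentiating $2F'(x^2)=\sin^{-2}x-x^{-1}\cot x$ at $x=\pi/2$. Since
\[
n=\psi(\phi+y)\int_0^1F'\big(\tau\phi^2+(1-\tau)y^2\big)\,d\tau,
\]
we get $n>0$ and
\begin{equation}\label{nn}
0<\frac{d}{d\phi}\log n\le\frac2{\phi+y}+\frac{4\phi}{\pi^2}.
\end{equation}
On the other hand, the derivative of $x^{-1}-\cot x$ is at least $\frac13$ on $(0,\frac\pi2]$. Therefore
\[
-\frac d{d\phi}\log\Big(\frac w\phi-\frac1\pi\Big)=\frac{\cot y-\cot\phi+1/\phi}{1-\phi/(\pi w)}\ge\frac{1/y+\psi/3}{1-y/\pi}\ge\frac1y+\frac1{\pi-y}+\frac\psi3.
\]
We have
\[
\frac1y=\frac2{\phi+y}+\frac{\psi}{y(\phi+y)}\ge\frac2{\phi+y}+\frac{2\psi}{\pi^2},\qquad\frac1{\pi-y}\ge\frac{4y}{\pi^2},\qquad\frac\psi3>\frac{2\psi}{\pi^2}.
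\]
The sum of these three terms is strictly larger than the right-hand side of (\ref{nn}). So the derivative of $\log\chi_2$ is negative. \qed

\subsection{Proof of Lemma \ref{lD}}

Here $\cos\phi>0$ and $\beta<d$. The function $D$ is bounded and radial, and we also denote it by $D_\alpha(b)$.

\emph{Step 1: the size of $D$.} By symmetry,
\begin{equation}\label{Da}
D(\eta)=-\re\int\overline{R(\xi)}\,\big[R(\xi+\eta)+R(\xi-\eta)-2R(\xi)\big]\,\mu(d\xi).
\end{equation}
The bracket is $O(|\eta|^\alpha)$ for $|\xi|<2|\eta|$, and it is $O(|\eta|^2|\xi|^{\alpha-2}(1+a)^{-2})$ for $|\xi|\ge2|\eta|$. We can also write $D=D_1+D_2$, where
\begin{align*}
D_1(\eta)&=\int|R(\xi)-R(\xi+\eta)|^2\mu(d\xi),\\
D_2(\eta)&=\int\big(\Pi(a)-\Pi(c)\big)\mu(d\xi)=\frac12\int\big(\Pi(a)-\Pi(c)\big)\big(\mu(\xi)-\mu(\xi+\eta)\big)\,d\xi.
\end{align*}
The last equality comes from the substitution $\xi\mapsto-\xi-\eta$. The last integrand is nonnegative. On the set where $|\eta|\le|\xi|\le1$ and $\xi\cdot\eta\ge\frac12|\xi||\eta|$, it is at least $C^{-1}|\eta|^2|\xi|^{\alpha+\beta-2-d}$, because $-\Pi'$ is bounded away from zero on $[0,4]$. Together with (\ref{Da}), this gives for $|\eta|\le\frac12$
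\begin{equation}\label{size}
D(\eta)\asymp|\eta|^2\int_{|\eta|}^1r^{\alpha+\beta-3}dr\asymp
\begin{cases}b^{2/\alpha}&\mbox{if }\alpha(1+\rho)>2,\\ b^{1+\rho}\log(1/b)&\mbox{if }\alpha(1+\rho)=2,\\ b^{1+\rho}&\mbox{if }\alpha(1+\rho)<2.\end{cases}
\end{equation}
In the integral defining $\cD$, the region $\eps^\nu\le b\le2\eps^\nu$ thus contributes at least $C^{-1}\eps^{\gamma+\nu(1+\rho)}$. The region $\frac14\le|\eta|\le\frac12$ contributes at least $C^{-1}\eps^{2\nu}=C^{-1}\eps^{\gamma+\nu(2-\rho)}$. Since $D\ge0$, this proves the first assertion.

\emph{Step 2: spherical means.} For $0<r<1$, let $\cM(r,z)=\E_\be|\be_1+r\be|^z$. If $z(z+d-2)>0$, then $|x|^z$ is strictly subharmonic off the origin. So $\cM(r,z)>1$, and $\cM(r,z)$ is strictly increasing in $r$. By Jensen's inequality, $\cM(r,tz)\ge\cM(r,z)^t\ge\cM(r,z)$ for $t\ge1$. As $d\ge2$, it follows that for $z>0$ and $v\ne1$,
\[
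W_{\alpha,z}(v):=\E_\be|\be_1+v^{1/\alpha}\be|^{\alpha z}=(1\vee v)^z\,\cM\big((v\wedge v^{-1})^{1/\alpha},\alpha z\big)
\]
is strictly increasing in $\alpha$.

\emph{Step 3: comparison for small $b$.} We claim that
\begin{equation}\label{smallb}
\limsup_{b\downarrow0}\frac{D_\alpha(b)}{D_{\alpha'}(b)}<1.
\end{equation}
If $\alpha'(1+\rho)\ge2$, the ratio tends to zero by (\ref{size}). Otherwise both values are in the third case of (\ref{size}). We then substitute $\xi=|\eta|\zeta$ in (\ref{Da}) and use $R(\xi)=1-e^{-\ii\phi}a+O(a^2)$. The bounds on the bracket allow dominated convergence, which gives
\[
\frac{D_\alpha(b)}{b^{1+\rho}}\to2K_\rho\cos\phi\int_0^\infty v^{\rho-1}\big(W_{\alpha,1}(v)-v\big)\,dv.
\]
This limit is finite and positive, and it is strictly increasing in $\alpha$ by Step 2. This proves (\ref{smallb}).

\emph{Step 4: conclusion.} By monotone convergence, as $\eps\downarrow0$,
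\[
\eps^{-2\nu}\cD_\alpha(\eps)=K_\rho\int_0^\infty\frac{b^{\rho-1}D_\alpha(b)\,db}{b^2+2b\eps^\nu\cos\phi+\eps^{2\nu}}\ \uparrow\ \cI(\alpha):=\int b^{-2}D(\eta)\,\mu(d\eta)\in(0,\infty].
\]
The contribution of $b>b_0$ remains bounded for every $b_0>0$. Hence, if $\cI(\alpha')=\infty$, the lemma follows from (\ref{smallb}).

Suppose that $\cI(\alpha')<\infty$. By (\ref{size}), we then have $\rho>\frac12$ and $2/\alpha>2/\alpha'>2-\rho$. We must show that $\cI(\alpha)<\cI(\alpha')$. Write $\cI=\cI_1+\cI_2$ according to $D=D_1+D_2$.

In $\cI_1$ we use polar coordinates for $\xi$ and $\xi+\eta$. With $\bar a=a\vee c$ and $v=(a\wedge c)/\bar a$, we obtain
\[
\cI_1=K_\rho^2\iint\left|\frac1{e^{\ii\phi}+a}-\frac1{e^{\ii\phi}+c}\right|^2\frac{a^{\rho-1}\bar a^{\rho-2}}{c}\Big(\frac c{\bar a}\Big)^{d/\alpha}\cM\big(v^{1/\alpha},-d-\alpha(2-\rho)\big)\,da\,dc.
\]
Only the last two factors depend on $\alpha$. Both are nondecreasing in $\alpha$, the second by Step 2.

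Next,
\[
\cI_2=K_\rho^2\iint a^{\rho-1}b^{\rho-3}\,\E_\be\big[\Pi(a)-\Pi(c)\big]\,da\,db,\qquad c=|a^{1/\alpha}\be_1+b^{1/\alpha}\be|^\alpha.
\]
The average is $O((b/a)^{2/\alpha}(a\wedge1))$ for $b\le a/4$, and it is $O(b\wedge1)$ for $b>a/4$. So the double integral converges absolutely. We put $b=av$ and integrate first in $a$, using
\[
\int_0^\infty a^{2\rho-3}\big(1-\Pi(aw)\big)\,da=C_{\nu,\rho}\,w^{2-2\rho},\qquad0<C_{\nu,\rho}<\infty.
\]
This yields
\[
\cI_2=K_\rho^2C_{\nu,\rho}\int_0^\infty v^{\rho-3}\big(W_{\alpha,2-2\rho}(v)-1\big)\,dv,
\]
which is strictly increasing in $\alpha$ by Step 2. Hence $\cI(\alpha)<\cI(\alpha')$. \qed

\subsection{Proof of Lemma \ref{lone}}

Now $\widehat G_t(\xi)=e^{-at}$ for $t>0$, and $\int_{-\infty}^r\widehat G_{\tau-s}(\eta)\widehat G_{r-s}(\eta)ds=e^{-b|\tau-r|}/(2b)$. Let $\tau_1<\tau_2<\tau_3$, $x=\tau_2-\tau_1$ and $y=\tau_3-\tau_2$. For fixed $a,b,c>0$, replace each $\widehat g_{J_j}(r,\cdot)$ in (\ref{kappa}) by $\widehat G_{\tau_j-r}$. The sum of the six time integrals is then $T(a,b,c)+T(c,b,a)$, where
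\[
2b\,T(a,b,c)=e^{-ay}\,\frac{e^{-bx}-e^{-(a+c)x}}{a+c-b}+\frac{e^{-ay-(a+c)x}+(e^{-ay}+e^{-by})e^{-(a+b)x}}{a+b+c}.
\]
The operator $\partial_{\tau_1}\partial_{\tau_2}\partial_{\tau_3}$ multiplies $e^{-rx-r'y}$ by $rr'(r-r')$. With $\Psi(r)=a(r-a)e^{-rx}$, we find
\begin{equation}\label{T3}
\begin{split}
2\,\partial_{\tau_1}\partial_{\tau_2}\partial_{\tau_3}T={}&e^{-ay}\left(\frac{\Psi(b)-\Psi(a+c)}{a+c-b}-\frac{\Psi(a+c)}{a+b+c}\right)\\
&+(e^{-ay}+e^{-by})\,\frac{a(a+b)e^{-(a+b)x}}{a+b+c}.
\end{split}
\end{equation}
Each of $a,b,c$ is at most twice the sum of the other two. Applying the mean value theorem to the first quotient, we see that (\ref{T3}) and its derivatives in $x,y$ are bounded and decay exponentially in $a+b+c$, locally uniformly in $x,y>0$. So (\ref{dens}) holds, with $k$ the integral of $\partial_{\tau_1}\partial_{\tau_2}\partial_{\tau_3}[T(a,b,c)+T(c,b,a)]$ against $\mu\otimes\mu$.

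We differentiate in $y$ and set $y=1$. In the region $b>a/16$, the resulting integrand is $O((a+b)^2e^{-(a+b)x/C})$. In the region $b\le a/16$ we have $a/2\le c\le2a$, and the same bound holds for all terms except those containing $\Psi(b)$. The integral of this bound is $O(x^{-2-2\rho})$. Therefore
\[
2\,\partial_yk(x,1)=K_\rho^2\iint_{b\le a/16}(ab)^{\rho-1}e^{-bx}\,\E_\be F(a,b,aw)\,da\,db+O(x^{-2-2\rho}),
\]
where
\[
F(a,b,c)=\frac{(a-b)a^2e^{-a}+(c-b)c^2e^{-c}}{a+c-b},\qquad w=|\be_1+(b/a)^{1/\alpha}\be|^\alpha.
\]
Let $k_\rho(x)$ be the same integral with $w=1$. It depends only on $\rho$. By Taylor's formula for spherical means,
\[
(a/b)^{2/\alpha}\big(\E_\be F(a,b,aw)-F(a,b,a)\big)
\]
is bounded by $Ca^2e^{-a/4}$. As $b\to0$, it converges to $\mathcal L[F(a,0,aw)]$, where
\[
\mathcal L=\frac1{2d}\big(\alpha(\alpha+d-2)\partial_w+\alpha^2\partial_w^2\big)\Big|_{w=1}.
\]
Put $\varsigma=(2-\beta)/\alpha\in(0,2)$. We have
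\[
\int_0^\infty a^{-\varsigma-1}F(a,0,aw)\,da=\Gamma(2-\varsigma)\,\frac{1+w^{1+\varsigma}}{1+w},
\]
and the first two derivatives of the last quotient at $w=1$ are $\varsigma/2$ and $\varsigma^2/2$. After the substitution $b\mapsto b/x$, dominated convergence gives the announced expansion, with
\[
C_\vartheta=K_\rho^2\,\Gamma\Big(\rho+\frac2\alpha\Big)\Gamma(2-\varsigma)\,\frac{(2-\beta)(d+\alpha-\beta)}{4d}.
\]
The error $O(x^{-2-2\rho})$ is negligible because $2/\alpha<2$, and $C_\vartheta>0$ because $\beta<\alpha\le2$. \qed

\end{document}
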